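\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ent}{\mathrel{{\vdash}\mkern-3mu{\circ}}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\lit}{\mathsf{lit}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\diff}{\mathsf{diff}_b}
\newcommand{\Sat}{\mathsf{Sat}}

\begin{document}
\title{Repeating the Premises: Occurrence-based Inconsistency Handling and the Lean Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Repeating the Premises}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study how Salhi's occurrence-based framework for inconsistency handling reacts when every formula of a propositional base is stated $k$ times. Repetition can create conflicts and remove conclusions, and we show that the outcome is governed by autarkies. If no formula has more than $s$ variable occurrences and $k\geq s$, the Minimal Inconsistency Relations involve exactly the variables and formulas that take part in the lean kernel of the distributive conjunctive normal form of the base. The bound $s$ is optimal. For clausal bases, the most cautious inference relation then becomes classical entailment from the clauses sharing no variable with this kernel. We also determine how long conclusions can keep changing. On clausal bases of size $N$, the three basic inference relations need, in the worst case, $\Theta(N)$, $N^{\Theta(\log N)}$ and $2^{\Theta(N)}$ repetitions to stabilize. On arbitrary bases, the worst case is $2^{\Theta(N)}$ for all six relations of the framework. Additionally, for fixed $k$ and $w\geq 3$, the most cautious inference from clauses of length at most $w$ is $\Pi_2^p$-complete if $k<w$, and $\Theta_2^p$-complete if $k\geq w$.
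\end{abstract}

\section{Introduction}

An inconsistent belief base classically entails everything. To make use of such a base, one has to locate its conflicts and decide which conclusions survive them. The usual tools are minimal inconsistent subsets (MISes), maximal consistent subsets~\cite{Rescher70}, variable forgetting~\cite{Lang02}, and paraconsistent logics such as $LP_m$~\cite{Priest91}. A recurring observation is that a formula lying in no MIS may still have a share in the inconsistency, and several proposals aim at identifying the formulas that really have none~\cite{Besnard14,DeBona17,Mu19,Arieli26}.

Salhi~\cite{Salhi25} approaches these issues through variable occurrences. A Minimal Inconsistency Relation (MIR) identifies just enough occurrences of the same variables to produce a contradiction, and the formulas it involves form an O-MIS. A Maximal Consistency Relation (MCR) identifies as many occurrences as consistency allows. MCRs give rise to three basic inference relations, ${\ent_2}\subseteq{\ent_1}\subseteq{\ent_{a1}}$, each of which has a second version based on preferred MCRs.

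This framework is sensitive to something that MISes and $LP_m$ ignore: the number of times a piece of information is stated. To illustrate, take $K=\{p,q,\neg p\vee\neg q,p\vee q\}$. The clause $p\vee q$ belongs to no O-MIS, and $K\ent_2 p\vee q$. Now suppose that a second source confirms $\neg p\vee\neg q$. Distributing the occurrences of $p$ between $x_1,x_2$ and those of $q$ between $y_1,y_2$, we can form the minimal inconsistent set
\[
\{x_1,\ \neg x_1\vee\neg y_2,\ y_1,\ \neg x_2\vee\neg y_1,\ x_2\vee y_2\}.
\]
The clause $p\vee q$ has become part of a conflict, and it is no longer derived by $\ent_2$. Since bases collected from several sources are full of such repetitions, it is natural to ask what repetition can change, and how much of it is needed.

In this article, we answer these questions by means of autarkies~\cite{Monien85}. An autarky is a partial assignment that satisfies every clause it touches, and the clauses touched by no autarky form the lean kernel~\cite{Kullmann00}. We apply these notions to an arbitrary base through its distributive conjunctive normal form.

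We first show that repetition extends the conflicts to the lean kernel and no further. If each formula has at most $s$ variable occurrences, then $s$ copies suffice, whatever the size of the base, and $s-1$ copies may not. For clausal bases, $\ent_2$ reaches its limit at the same point: it discards the clauses containing a variable of the kernel, and reasons classically from the others.

We then determine, in the worst case, how many copies the inference relations need to stabilize. On clausal bases, this number is linear for $\ent_2$, quasi-polynomial for $\ent_{a1}$, and exponential for $\ent_1$. On arbitrary bases, it is exponential for all six relations. Additionally, we show that repetition lowers computational complexity. For clauses of length at most $w\geq 3$, deciding $\ent_2$ drops from $\Pi_2^p$-complete to $\Theta_2^p$-complete precisely at the $w$th copy.

The closest earlier work comes from the study of satisfiability. Kullmann~\cite{Kullmann00} proved that the lean kernel consists of the clauses usable in resolution refutations; its relationship with the union of the MISes is examined in~\cite{Kullmann06}. Szeider~\cite{Szeider03} connected homomorphisms of clause sets, which may identify variables, with autarkies and with tree resolution. Together, these results point to the lean kernel as the limit for clausal conflicts. However, unfolding a refutation into a tree may take exponentially many copies of a clause, whereas our construction takes at most as many as the clause has literals. In paraconsistent reasoning, Walicki and Dyrkolbotn~\cite{Walicki19} isolate a canonical set of inconsistent atoms using semikernels of digraphs and resolution, in a setting without occurrence relations.

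\section{Preliminaries}

Formulas are built from variables with $\wedge$, $\vee$ and $\neg$, without constants. Moving negations inward affects none of the notions below, so we assume negation normal form. Every variable occurrence $o$ then belongs to a literal $\lit(o)$, and $o$ is positive or negative according to the sign of this literal. A \emph{propositional base} (PB) $K$ is a finite set of formulas; $\var(K)$ and $Occ(K)$ are its sets of variables and of variable occurrences. The \emph{size} of $K$ is $|Occ(K)|$, and $s(K)$ is the largest number of occurrences in one of its formulas. A PB is \emph{clausal} if its formulas are disjunctions of literals.

We recall the framework of~\cite{Salhi25} in semantic terms. An \emph{o-interpretation} is a function $\mu:Occ(K)\to\{0,1\}$. It \emph{satisfies} an occurrence $o$ if $\lit(o)$ is true when its variable has the value $\mu(o)$. It is an \emph{o-model} if all formulas of $K$ are true when each occurrence is evaluated in this way. We say that $\mu$ \emph{splits} $p$ if it gives both values to occurrences of $p$.

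By a \emph{relation} we mean an equivalence relation on $Occ(K)$ that only relates occurrences of the same variable. An o-interpretation \emph{respects} a relation if it is constant on each class. A relation is \emph{consistent} if some o-model respects it. An \emph{MIR} is an inclusion-minimal inconsistent relation, and an \emph{MCR} is an inclusion-maximal consistent one. A relation \emph{splits} $p$ if the occurrences of $p$ form more than one class. It \emph{involves} a variable, or a formula, if one of its occurrences lies in a class of size at least two. An \emph{O-MIS} is the set of formulas involved in an MIR. To \emph{isolate} occurrences is to make each of them a class by itself.

Let $o\sim_\mu o'$ mean that $o$ and $o'$ have the same variable and the same value under $\mu$. An o-model $\mu$ is \emph{a-minimal} if no o-model $\mu'$ has ${\sim_\mu}\subsetneq{\sim_{\mu'}}$. Since $\mu$ respects $\sim$ iff ${\sim}\subseteq{\sim_\mu}$, the MCRs are the relations $\sim_\mu$ with $\mu$ a-minimal. Moreover, every o-model $\mu$ respecting an MCR $\sim$ is a-minimal, with ${\sim_\mu}={\sim}$.

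A Boolean interpretation is \emph{compatible} with $\mu$ if it gives each variable of $K$ the value of one of its occurrences. The three basic inference relations (IRs) are as follows:
\begin{itemize}
\item $K\ent_2\phi$ iff every interpretation compatible with an a-minimal o-model of $K$ satisfies $\phi$.
\item $K\ent_1\phi$ iff, for every MCR $\sim$ of $K$, one can choose a class of each variable so that, for every o-model $\mu$ respecting $\sim$, every interpretation giving the variables of $K$ the $\mu$-values of their chosen classes satisfies $\phi$.
\item $K\ent_{a1}\phi$ iff every a-minimal o-model of $K$ has a compatible interpretation satisfying $\phi$.
\end{itemize}

Let $\diff(\mu)$ be the set of pairs formed by a positive and a negative occurrence of one variable that have different values under $\mu$. An a-minimal o-model $\mu$ is \emph{b-minimal} if no o-model $\mu'$ has $\diff(\mu')\subsetneq\diff(\mu)$. Restricting the three definitions to b-minimal o-models and their MCRs gives $\ent_2^B$, $\ent_1^B$ and $\ent_{b1}$. The remaining IRs of~\cite{Salhi25}, $\ent_{a2}$ and $\ent_{b2}$, coincide with $\ent_2$ and $\ent_2^B$, as noted there. Thus there are six IRs, and $\ent_2$ is contained in all of them.

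A \emph{variant} of $\mu$ is an o-interpretation $g\mu$, where $g$ is a family of functions $g_p:\{0,1\}\to\{0,1\}$, one for each variable, and $(g\mu)(o)=g_p(\mu(o))$ for every occurrence $o$ of $p$. Each $g_p$ is the identity, a constant, or the \emph{swap} $v\mapsto 1-v$. The variants of $\mu$ are exactly the o-interpretations respecting $\sim_\mu$. Hence every o-model has an a-minimal variant, and an o-model $\mu$ is a-minimal iff every variant that is an o-model splits all the variables split by $\mu$.

An \emph{assignment} $\alpha$ maps a set $\dom(\alpha)\subseteq\var(K)$ to $\{0,1\}$. We write $\mu_{|\alpha}$ for the variant of $\mu$ that gives the value $\alpha(p)$ to all occurrences of each $p\in\dom(\alpha)$ and agrees with $\mu$ elsewhere.

The \emph{o-clauses} of a formula are the sets of occurrences obtained by distributing $\vee$ over $\wedge$, without any simplification. A literal with occurrence $o$ has the single o-clause $\{o\}$. The o-clauses of $\psi\wedge\chi$ are those of $\psi$ and those of $\chi$. The o-clauses of $\psi\vee\chi$ are the unions of one of $\psi$ with one of $\chi$. The o-clauses of a PB are those of its formulas; in the clausal case, we identify them with the formulas. An o-interpretation is an o-model iff it satisfies an occurrence in every o-clause. We say that an o-clause \emph{contains} the variables and literals of its occurrences, and that an assignment \emph{satisfies} it if it makes one of these literals true.

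The following is a standard property of read-once formulas (e.g., see~\cite{Karchmer93}).

\begin{proposition}\label{prop:term}
For every occurrence $o$ in a formula $\phi$, there is a set $T_o$ of occurrences that contains $o$ and meets every o-clause of $\phi$ in exactly one element.
\end{proposition}
\begin{proof}
We use induction on $\phi$. For a literal, take $\{o\}$. Suppose that $o$ lies in $\psi$. For $\psi\vee\chi$, keep the set obtained for $\psi$. For $\psi\wedge\chi$, add the set obtained for $\chi$ and any of its occurrences.\qed
\end{proof}

An \emph{autarky} of $K$ is an assignment that satisfies every o-clause containing a variable of its domain. If $\alpha$ is an autarky and $\mu$ an o-model, then $\mu_{|\alpha}$ is an o-model. Let $L(K)$ be the set of variables of $K$ assigned by no autarky. A variable occurring with only one polarity is outside $L(K)$. A \emph{kernel o-clause} is one whose variables all belong to $L(K)$; these o-clauses form the \emph{lean kernel}. The next facts are well known~\cite{Kullmann00}. We include a proof because o-clauses may be tautological.

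\begin{proposition}\label{prop:lean}
Every PB $K$ has an autarky with domain $\var(K)\setminus L(K)$. Moreover, if $\beta$ is an assignment of a nonempty set $U\subseteq L(K)$, then some kernel o-clause contains a variable of $U$ and is not satisfied by $\beta$.
\end{proposition}
\begin{proof}
Given autarkies $\alpha$ and $\alpha'$, extend $\alpha$ by the values of $\alpha'$ outside $\dom(\alpha)$. An o-clause containing a variable of $\dom(\alpha)$ is satisfied by $\alpha$, and on any other o-clause the extension agrees with $\alpha'$. So the extension is an autarky, and the first property follows. If the second one failed, adding $\beta$ to this largest autarky would give an autarky assigning a variable of $L(K)$.\qed
\end{proof}

\section{Repeated Bases}

Since a PB is a set, we express repetition by conjunction. Listing the copies as separate formulas would give the same MIRs, MCRs and conclusions.

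\begin{definition}[Repetition]
For $k\geq 1$, let $\phi^k$ be the conjunction of $k$ copies of $\phi$, and let $K^k=\{\phi^k:\phi\in K\}$.
\end{definition}

An o-model of $K^k$ consists of $k$ o-models of each $\phi\in K$. The PBs $K$ and $K^k$ have the same autarkies, so $L(K^k)=L(K)$.

\begin{definition}[Threshold]
The \emph{threshold} of an IR on a PB $K$ is the least $k$ such that $K^k,K^{k+1},K^{k+2},\ldots$ all have the same conclusions under this IR.
\end{definition}

The proposition below shows that thresholds exist.

\begin{proposition}\label{prop:stab}
For each of the six IRs, every PB $K$ and every $k\geq 2$, the conclusions of $K^{k+1}$ are conclusions of $K^k$. For the three basic IRs, this also holds for $k=1$. All six thresholds on $K$ are at most $2^{s(K)}$.
\end{proposition}
\begin{proof}
The \emph{support} of an o-model $\mu$ records, for each $\phi\in K$, the set of o-models of $\phi$ used in its copies. It determines the values that $\mu$ gives to each variable, and the families $g$ for which $g\mu$ is an o-model. It therefore determines whether $\mu$ is a-minimal, and whether $\mu$ (or $\sim_\mu$) meets the requirement that an IR imposes for a given conclusion.

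We show that it also determines b-minimality when every formula has at least two copies. Allow different numbers of copies for different formulas. Two o-models with the same support can be made equal, up to the order of copies, by duplicating copies. It thus suffices to compare $\mu$ with the o-model $\mu'$ obtained by adding a duplicate $c'$ of a copy $c$.

If an o-model $\nu$ has $\diff(\nu)\subsetneq\diff(\mu)$, duplicating $c$ in $\nu$ gives an o-model $\nu'$ with $\diff(\nu')\subsetneq\diff(\mu')$. Conversely, take any such $\nu'$. Deleting $c'$ or $c$ gives o-models $\nu_1,\nu_2$ with $\diff(\nu_i)\subseteq\diff(\mu)$. Suppose that both inclusions are equalities, and let $p$ occur with both polarities. On the occurrences of $p$, each $\nu_i$ then equals $\mu$ or $1-\mu$. Since $p$ has an occurrence outside $c$ and $c'$, the same alternative holds for $\nu_1$ and $\nu_2$. It follows that $\diff(\nu')=\diff(\mu')$, a contradiction.

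Finally, the supports available in $K^k$ are those listing between $1$ and $k$ o-models of each formula. This collection grows with $k$, and is constant for $k\geq 2^{s(K)}$.\qed
\end{proof}

\section{Conflicts under Repetition}

We start with a bound on the reach of conflicts that holds for any number of copies.

\begin{proposition}\label{prop:split}
A variable $p$ is involved in some MIR of a PB $K$ iff it is split by some MCR of $K$. In that case, $p\in L(K)$.
\end{proposition}
\begin{proof}
If an MCR $\sim$ splits $p$, merging the classes of $p$ gives an inconsistent relation. An MIR contained in it is not contained in $\sim$, and hence involves $p$. Conversely, if an MIR involves $p$, isolating the occurrences of $p$ gives a consistent relation. An MCR extending this relation cannot contain the MIR, so it splits $p$. Finally, if $\mu$ is a-minimal and $\alpha$ is an autarky, then $\mu_{|\alpha}$ is an o-model, so $\mu$ splits no variable of $\dom(\alpha)$.\qed
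\end{proof}

To show that repetition attains this bound, we construct o-models that cannot be modified at all on $L(K)$.

\begin{definition}[Rigidity]
An o-model $\mu$ is \emph{rigid} on a set $S$ of variables if, whenever $g\mu$ is an o-model, $g_p$ is the identity for every $p\in S$.
\end{definition}

Such an o-model splits every $p\in S$, since otherwise a constant $g_p$ would leave it unchanged. If it splits no other variable, it is a-minimal.

Excluding the constant functions $g_p$ alone is close to the definition of the lean kernel. The difficulty is that swapping the values of some variables may make it possible to merge the classes of another. The following ordering allows us to treat the variables one at a time.

\begin{proposition}\label{prop:order}
For every PB $K$, there are an enumeration $p_1,\ldots,p_n$ of $L(K)$ and literals $\ell_j\in\{p_j,\neg p_j\}$ with the following property. For each $j$, no assignment of $\{p_j,\ldots,p_n\}$ satisfies all the kernel o-clauses that contain one of the literals $p_j,\neg p_j,\ell_{j+1},\ldots,\ell_n$.
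\end{proposition}
\begin{proof}
Let $\Sat(\beta)$ be the set of kernel o-clauses satisfied by $\beta$. Call $\beta$ \emph{optimal} if no $\beta'$ with the same domain has $\Sat(\beta)\subsetneq\Sat(\beta')$. Start with $U_1=L(K)$ and an optimal assignment $\beta_1$ of $U_1$.

Suppose that $\beta_j$ is an optimal assignment of $U_j\neq\emptyset$. By Proposition~\ref{prop:lean}, some kernel o-clause $C_j\notin\Sat(\beta_j)$ contains a variable $p_j\in U_j$. Let $\ell_j$ be the literal on $p_j$ that is true under $\beta_j$, and let $U_{j+1}=U_j\setminus\{p_j\}$. Choose an optimal assignment $\beta_{j+1}$ of $U_{j+1}$ that satisfies all the kernel o-clauses satisfied by the restriction of $\beta_j$ to $U_{j+1}$.

By construction, a member of $\Sat(\beta_j)$ contains $\ell_j$ or belongs to $\Sat(\beta_{j+1})$. By downward induction, it contains one of $\ell_j,\ldots,\ell_n$. The set of o-clauses in the statement therefore includes $\Sat(\beta_j)\cup\{C_j\}$. As $\beta_j$ is optimal, no assignment of $U_j$ satisfies this set.\qed
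\end{proof}

For a clausal PB $K$, let $K^\circ$ be the set of its clauses containing no variable of $L(K)$. By Proposition~\ref{prop:lean}, $K^\circ$ is consistent.

\begin{proposition}\label{prop:rigid}
Let $K$ be a PB, $k\geq s(K)$, and $\sigma$ an assignment of $\var(K)\setminus L(K)$. Suppose that $\sigma$ is an autarky, or that $K$ is clausal and $\sigma$ satisfies $K^\circ$. Then $K^k$ has an o-model that agrees with $\sigma$ outside $L(K)$ and is rigid on $L(K)$. This o-model is a-minimal.
\end{proposition}
\begin{proof}
Take $p_j$ and $\ell_j$ from Proposition~\ref{prop:order}. For $\ell\in\{p_j,\neg p_j\}$, put
\[
G(\ell)=\{\ell,\ell_{j+1},\ldots,\ell_n\}.
\]
We define $\mu$ on the copies of each $\phi\in K$, always following $\sigma$ outside $L(K)$.

If $\phi$ has no kernel o-clause, every copy satisfies all occurrences of variables of $L(K)$. This gives o-models, since $\sigma$ satisfies the o-clauses containing no such variable.

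Suppose that $\phi$ has a kernel o-clause. Under either hypothesis, $\sigma$ satisfies all its non-kernel o-clauses (in the clausal case there are none). For each occurrence $o$ in a kernel o-clause of $\phi$, let $\mu_o$ satisfy an occurrence $o'$ of a variable of $L(K)$ iff $\lit(o')\in G(\lit(o))$ or $o'\in T_o$. By Proposition~\ref{prop:term}, $\mu_o$ is an o-model of $\phi$. There are at most $s(K)$ of these o-models, and we fill the $k$ copies with them, using each at least once.

The resulting o-model $\mu$ has the following property.
\begin{itemize}
\item[$(*)$] If a kernel o-clause $C$ contains a literal of $G(\ell)$, then, in some copy, the satisfied occurrences of $C$ are exactly those whose literals belong to $G(\ell)$.
\end{itemize}
Indeed, choose $o\in C$ with $\lit(o)\in G(\ell)$ whose variable has the least index. The sets $G(\lit(o))$ and $G(\ell)$ contain the same literals of $C$, and $T_o\cap C=\{o\}$. Hence a copy carrying $\mu_o$ has the required form.

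Assume for contradiction that $g\mu$ is an o-model and that $j$ is the least index for which $g_{p_j}$ is not the identity. Choose $v$ with $g_{p_j}(v)=1-v$, and let $\ell$ be the literal on $p_j$ that is true for the value $v$. For $i>j$, let $v_i$ be the value making $\ell_i$ true. Define
\[
\beta(p_j)=1-v,\qquad \beta(p_i)=g_{p_i}(v_i)\quad(i>j).
\]
By Proposition~\ref{prop:order}, $\beta$ fails to satisfy a kernel o-clause $C$ containing one of $p_j,\neg p_j,\ell_{j+1},\ldots,\ell_n$. The complement of $\ell$ is true under $\beta$, so it is not in $C$. Thus $C$ contains a literal of $G(\ell)$.

Consider $C$ in the copy given by $(*)$. Its occurrences of $p_i$ with $i<j$ are not satisfied by $\mu$, and $g$ does not change them. Under $\mu$, its occurrences of $p_j$ have the value $v$, and those of $p_i$ with $i>j$ have the value $v_i$. On these occurrences $g\mu$ agrees with $\beta$, and hence satisfies none of them. So $g\mu$ falsifies $C$ in this copy, a contradiction.\qed
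\end{proof}

We can now describe the reach of conflicts exactly.

\begin{theorem}\label{th:conflicts}
Let $K$ be a PB and $k\geq s(K)$. Then, the following properties hold:
\begin{enumerate}
\item A variable is involved in some MIR of $K^k$ iff it belongs to $L(K)$. A single MCR of $K^k$ splits all these variables.
\item For $\phi\in K$, the formula $\phi^k$ belongs to some O-MIS of $K^k$ iff $\phi$ has a kernel o-clause.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\alpha$ be an autarky with domain $\var(K)\setminus L(K)$. Property~1 follows from Proposition~\ref{prop:split} and from Proposition~\ref{prop:rigid} with $\sigma=\alpha$.

Consider the \emph{only if} part of Property~2. Suppose that $\phi$ has no kernel o-clause and that an MIR $\sim$ involves $\phi^k$. Isolating the occurrences of $\phi^k$ gives a consistent relation. Take an o-model respecting it, and change its values on $\phi^k$ to obtain an o-interpretation $\mu$ respecting $\sim$. Then $\mu_{|\alpha}$ respects $\sim$ and is an o-model of the other formulas. It is also an o-model of $\phi^k$, since $\alpha$ satisfies all o-clauses of $\phi$. This contradicts the inconsistency of $\sim$.

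For the \emph{if} part, let $C$ be a kernel o-clause of $\phi$, and let $M=K\setminus\{\phi\}$. Suppose first that some variable $p$ of $C$ is outside $L(M)$. By Property~1, an MIR of $K^k$ involves $p$. If it did not involve $\phi^k$, it would restrict to an MIR of $M^k$, because isolated occurrences can always be satisfied. Proposition~\ref{prop:split} excludes this.

Otherwise, all variables of $C$ belong to $L(M)$. By Proposition~\ref{prop:rigid}, $M^k$ has an o-model $\mu$ that is rigid on $L(M)$. Extend $\sim_\mu$ to $K^k$ as follows. In the first copy of $\phi$, add each occurrence of $C$ to the class of its variable whose $\mu$-value makes its literal false. Isolate the other occurrences of $\phi^k$. By rigidity, this relation is inconsistent, so it contains an MIR. Since $\sim_\mu$ is consistent, this MIR involves $\phi^k$.\qed
\end{proof}

For a clausal PB, the copies involved in an MIR form a minimal inconsistent set once each class is given its own variable: isolating any one of these copies restores consistency. Hence every clause of the lean kernel takes part in a minimal inconsistent set obtained by renaming occurrences in at most $s(K)$ copies of each clause. The following example shows that this bound is optimal.

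\begin{example}\label{ex:tight}
For $s\geq 2$, consider
\[
K_s=\{p_1,\ldots,p_s,\ \neg p_1\vee\cdots\vee\neg p_s,\ p_1\vee\cdots\vee p_s\}.
\]
An autarky can only assign the value $1$, and then cannot satisfy the negative clause. So all variables belong to $L(K_s)$. For $k\geq s$, the positive clause $p_1\vee\cdots\vee p_s$ is therefore involved in an MIR of $K_s^k$.

Let $k<s$. For every o-interpretation $\mu$, there is an $i$ such that no copy of the negative clause has $\neg p_i$ as its only satisfied occurrence. Passing to $\mu_{|p_i\mapsto 1}$ preserves the satisfaction of every clause copy and satisfies the positive clause. The \emph{only if} argument above, with $p_i\mapsto 1$ in place of $\alpha$, shows that the positive clause is involved in no MIR. Moreover, if $\mu$ is an a-minimal o-model, it cannot split $p_i$, so all occurrences of $p_i$ have the value $1$. Thus $K_s^k\ent_2 p_1\vee\cdots\vee p_s$.
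\end{example}

\section{MCR-based Inference under Repetition}

We first consider clausal bases. For $\ent_2$, the limit has a description that no longer mentions occurrences.

\begin{theorem}\label{th:two}
For every clausal PB $K$, every $k\geq s(K)$ and every formula $\phi$,
\[
K^k\ent_2\phi\quad\text{iff}\quad K^\circ\vdash\phi.
\]
Thus the threshold of $\ent_2$ on $K$ is at most $s(K)$. For every $s\geq 2$, it equals $s$ on $K_s$.
\end{theorem}
\begin{proof}
An a-minimal o-model of $K^k$ splits no variable of $K^\circ$, by Proposition~\ref{prop:split}. So its compatible interpretations satisfy $K^\circ$. Conversely, let $\omega$ be a model of $K^\circ$. Applying Proposition~\ref{prop:rigid} to its restriction to $\var(K)\setminus L(K)$ gives an a-minimal o-model that splits all of $L(K)$ and agrees with $\omega$ elsewhere. The interpretation $\omega$ is compatible with it. The last assertion follows from Example~\ref{ex:tight} and $K_s^\circ=\emptyset$.\qed
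\end{proof}

For $\ent_{a1}$, we need to know which sets of variables can be split together, and with which values of the others. The \emph{trace} of an o-model is the assignment giving each unsplit variable its value. The compatible interpretations are exactly the extensions of the trace.

\begin{definition}[Stable Assignment]
An assignment $\sigma$ is \emph{stable} for a clausal PB $K$ if it meets the following conditions:
\begin{enumerate}
\item (Satisfaction) $\sigma$ satisfies every clause whose variables all belong to $\dom(\sigma)$;
\item (Maximality) no assignment $\nu$ with $\dom(\sigma)\subsetneq\dom(\nu)$ satisfies all the clauses that are satisfied by $\sigma$ or contain a variable of $\dom(\nu)\setminus\dom(\sigma)$.
\end{enumerate}
\end{definition}

The first condition says that $\sigma$ becomes an $LP_m$ model, not necessarily minimal, when the unassigned variables receive both values. In the second one, $\nu$ need not extend $\sigma$.

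\begin{theorem}\label{th:stable}
Let $K$ be a clausal PB with $m\geq 1$ clauses, and let $k\geq(s(K)+1)^{1+\log_2 m}$. The traces of the a-minimal o-models of $K^k$ are exactly the stable assignments for $K$. Consequently, $K^k\ent_{a1}\phi$ iff every stable assignment extends to a model of $\phi$.
\end{theorem}
\begin{proof}
Let $\sigma$ be the trace of an a-minimal o-model $\mu$. Satisfaction is immediate. Suppose that $\nu$ violates Maximality. In each clause copy, choose an occurrence satisfied by $\mu$. If its variable is outside $\dom(\nu)$, it remains satisfied by $\mu_{|\nu}$. Otherwise, $\nu$ satisfies the clause. So $\mu_{|\nu}$ is an o-model splitting fewer variables, a contradiction.

Conversely, let $\sigma$ be stable, $S=\var(K)\setminus\dom(\sigma)$, and $r=\max(1,\lfloor\log_2 m\rfloor)$. For a clause $C$ and a set $Y\subseteq\var(C)\cap S$ with $|Y|\leq r$, let $\mu_{C,Y}$ follow $\sigma$ outside $S$ and satisfy an occurrence of $p\in S$ iff $p\in Y$. This is an o-model of $C$ iff $Y\neq\emptyset$ or $\sigma$ satisfies $C$. By Satisfaction, each clause has at least one o-model of this form, and it has at most $(s(K)+1)^r\leq k$. Fill its copies with them, using each at least once. It suffices to prove that the resulting o-model $\mu$ is rigid on $S$.

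Let $g\mu$ be an o-model. Let $T$ and $F$ be the sets of variables $p\in S$ for which $g_p$ is a constant and the swap, respectively. Assume for contradiction that $T\cup F\neq\emptyset$. On $\dom(\sigma)\cup T$, the o-model $g\mu$ agrees with an assignment $\nu$. Let $B$ consist of the clauses not satisfied by $\nu$ among those that are satisfied by $\sigma$ or contain a variable of $T\cup F$.

No assignment of $F$ satisfies all of $B$, since its union with $\nu$ would violate Maximality. A uniformly random assignment of $F$ fails to satisfy $C$ with probability at most $2^{-|\var(C)\cap F|}$. Therefore
\[
\sum_{C\in B}2^{-|\var(C)\cap F|}\geq 1,
\]
and some $C\in B$ has $|\var(C)\cap F|\leq\log_2 m$. Put $Y=\var(C)\cap F$, unless this set is empty and $\sigma$ does not satisfy $C$. In that case, $C$ contains some $p\in T$, and we put $Y=\{p\}$.

Some copy of $C$ carries $\mu_{C,Y}$. In this copy, $g\mu$ satisfies no occurrence of a variable of $\dom(\nu)$, as $C\in B$. The occurrences of variables of $F$ were satisfied and have been swapped. The remaining ones were not satisfied and are unchanged. So $g\mu$ falsifies this copy, a contradiction.\qed
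\end{proof}

We next show that the quasi-polynomial order of this bound is correct. For $r,n\geq 2$, take variables $x_{i,j}$ and $y_{i,j}$ with $1\leq i\leq r$ and $1\leq j\leq n$; we call $i$ the \emph{row}. Define
\[
H=\bigvee_{i=1}^r\Bigl(\bigl(\bigvee_{j=1}^n x_{i,j}\bigr)\wedge\bigl(\bigvee_{j=1}^n\neg x_{i,j}\bigr)\Bigr),
\qquad
A=\{\neg y_{i,j}\vee\neg y_{i,j'}: i\leq r,\ j<j'\leq n\}.
\]
The formula $H$ has $2^r$ o-clauses. Each contains every $x_{i,j}$ once, with one polarity chosen for each row. Let $\mathcal{H}$ be the clausal PB formed by the corresponding $2^r$ disjunctions.

\begin{proposition}\label{prop:count}
Suppose that $2^rk<n^{r-1}$, and let $\mu$ be an o-interpretation of $\{H\}^k$ or of $\mathcal{H}^k$. There are indices $j_1,\ldots,j_r$ and a family $g$ such that $g\mu$ is an o-model, $g$ is constant at $x_{1,j_1}$, and $g$ is the identity outside $\{x_{1,j_1},\ldots,x_{r,j_r}\}$.
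\end{proposition}
\begin{proof}
Take $j_1=1$. Given $(j_2,\ldots,j_r)$, let $g$ be the constant $0$ at $x_{1,1}$, the swap at $x_{i,j_i}$ for $i\geq 2$, and the identity elsewhere. If $g\mu$ falsifies an o-clause, then, for each $i\geq 2$, the only occurrence from row $i$ that $\mu$ satisfies in this o-clause is that of $x_{i,j_i}$. Each of the $2^rk$ o-clauses thus excludes at most one of the $n^{r-1}$ tuples.\qed
\end{proof}

\begin{theorem}\label{th:quasi}
For every $r\geq 3$, there is a clausal PB of size $O(r4^r)$ on which the threshold of $\ent_{a1}$ is at least $2^{r(r-2)}$.
\end{theorem}
\begin{proof}
Take $n=2^r$, let $\phi=\bigvee_{i,j}y_{i,j}$, and let
\[
K=\mathcal{H}\cup A\cup\{y_{i,j}\vee x_{i,j},\ y_{i,j}\vee\neg x_{i,j}: i\leq r,\ j\leq n\}.
\]
Let $k<2^{r(r-2)}$, and suppose that $\phi$ is not derived from $K^k$. Then some a-minimal o-model $\mu$ gives the value $0$ to all occurrences of the $y_{i,j}$. It satisfies all occurrences of the $x_{i,j}$ in the last group of clauses, and so splits these variables. Apply Proposition~\ref{prop:count} to the copies of $\mathcal{H}$, and extend $g$ by setting each $y_{i,j_i}$ to $1$ and the other $y_{i,j}$ to $0$. Then $g\mu$ is an o-model of $K^k$ that does not split $x_{1,j_1}$, a contradiction. Hence $K^k\ent_{a1}\phi$.

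Now let $\sigma$ give $0$ to all the $y_{i,j}$ and leave the $x_{i,j}$ unassigned. It satisfies $A$, so Satisfaction holds. Suppose that $\nu$ violates Maximality. If $\nu$ assigns $x_{i,j}$, it must satisfy both $y_{i,j}\vee x_{i,j}$ and $y_{i,j}\vee\neg x_{i,j}$, so $\nu(y_{i,j})=1$. Since $\nu$ satisfies $A$, it assigns at most one $x_{i,j}$ in each row. Some clause of $\mathcal{H}$ is then not satisfied by $\nu$, although it contains all the $x_{i,j}$. This is a contradiction, so $\sigma$ is stable. By Theorem~\ref{th:stable}, $\phi$ is not derived for large $k$.\qed
\end{proof}

Although $\ent_1$ lies between the two previous IRs, it can stabilize much later than both. On clausal bases, it already comes within a factor of two of the bound in Proposition~\ref{prop:stab}.

\begin{theorem}\label{th:one}
For every $n\geq 1$, there are a clausal PB $K$ of size $9n+4$, with $s(K)=n+1$, and a clause $\phi$ such that $K^k\ent_1\phi$ iff $k<2^n$.
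\end{theorem}
\begin{proof}
Let $K$ consist of $\neg t$, $t\vee q$, $C=t\vee x_1\vee\cdots\vee x_n$, and, for each $i\leq n$,
\[
z_i\vee x_i,\qquad z_i\vee\neg x_i,\qquad \neg z_i\vee x_i,\qquad \neg z_i\vee\neg x_i.
\]
Let $\phi=q\vee\neg x_1\vee\cdots\vee\neg x_n$. The variable $q$ is outside $L(K)$, so no MCR splits it.

Suppose that an MCR $\sim$ of $K^k$ witnesses the failure of $\phi$. For every choice of classes, some o-model $\mu$ respecting $\sim$ gives $0$ to $q$ and $1$ to the chosen class of each $x_i$. This o-model is a-minimal and splits $t$, so $\mu_{|t\mapsto 0,q\mapsto 1}$ is not an o-model. Hence, in some copy of $C$, all occurrences of the $x_i$ have the value $0$, and lie outside the chosen classes. Each $x_i$ therefore has exactly two classes, and this copy determines which ones were chosen. There are $2^n$ such choices, so $k\geq 2^n$.

Conversely, let $k\geq 2^n$. We define a relation by naming its classes. The variables $q$ and $z_i$ have one class each. The occurrences of $t$ in the copies of $\neg t$ form a class $t_0$, and the others a class $t_1$. Each $x_i$ has two classes $a_i,b_i$, such that all copies of its four clauses above read
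\[
z_i\vee a_i,\qquad z_i\vee\neg b_i,\qquad \neg z_i\vee b_i,\qquad \neg z_i\vee\neg a_i,
\]
and the copies of $C$ run through all clauses $t_1\vee c_1\vee\cdots\vee c_n$ with $c_i\in\{a_i,b_i\}$. The o-models respecting this relation are given by $t_0=0$, $t_1=1$, $a_i=1-z_i$ and $b_i=z_i$, with $q$ and the $z_i$ arbitrary. Two classes of one variable never have the same value, so the relation is an MCR. For every choice of classes, one of these o-models gives $0$ to $q$ and $1$ to the chosen class of each $x_i$. Thus $\phi$ is not derived.\qed
\end{proof}

We now turn to arbitrary bases. By Theorem~\ref{th:conflicts}, the variables and formulas involved in conflicts are still settled after $s(K)$ copies. The conclusions are not, even for $\ent_2$.

\begin{theorem}\label{th:general}
For every $r\geq 3$, there are a PB $K$ of size $36r$ and a variable $q$ such that, under each of the six IRs, $q$ is a conclusion of $K^k$ for all $k<2^{r-2}$, but not for sufficiently large $k$.
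\end{theorem}
\begin{proof}
Take $n=4$ and
\[
K=\{H\}\cup A\cup\{(y_{i,j}\wedge q)\vee(x_{i,j}\wedge\neg x_{i,j}): i\leq r,\ j\leq 4\}.
\]
Let $k<2^{r-2}$, and let $\mu$ be an a-minimal o-model of $K^k$. It does not split $q$, which is outside $L(K)$. Suppose that $q$ has the value $0$. Then every conjunction $x_{i,j}\wedge\neg x_{i,j}$ is true under $\mu$, so all the $x_{i,j}$ are split. Apply Proposition~\ref{prop:count} to the copies of $H$, and extend $g$ by setting $q$ and each $y_{i,j_i}$ to $1$, and the other $y_{i,j}$ to $0$. This gives an o-model that does not split $x_{1,j_1}$, a contradiction. So $q$ is derived by $\ent_2$, and hence by all six IRs.

For large $k$, let $\mu$ give $0$ to $q$ and to all the $y_{i,j}$, make every conjunction $x_{i,j}\wedge\neg x_{i,j}$ true, and use every o-model of $H$ in some copy. It suffices to show that $\mu$ is b-minimal.

Let $\mu'$ be an o-model with $\diff(\mu')\subseteq\diff(\mu)$. Every class of $\sim_\mu$, except that of $q$, contains occurrences of both polarities. Hence $\mu'$ is constant on these classes, and agrees with a variant $g\mu$ outside $q$. Let $Z$ be the set of variables $x_{i,j}$ at which $g$ is not the identity. If $x_{i,j}\in Z$, then $x_{i,j}\wedge\neg x_{i,j}$ is false under $\mu'$, so $y_{i,j}$ has the value $1$. Because of $A$, the set $Z$ has at most one variable in each row.

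Suppose that $Z\neq\emptyset$. Choose an o-clause $C$ of $H$ such that, whenever $x\in Z$ and $g_x$ is constant, this constant makes the literal of $x$ in $C$ false. Consider the o-interpretation of $H$ that satisfies all occurrences except those of $C$ whose variables are outside $Z$. It makes true the disjunct of any row meeting $Z$. It is therefore an o-model, and is used in some copy. In this copy, $g\mu$ satisfies no occurrence of $C$, a contradiction.

Thus $\mu'$ agrees with $\mu$ on the $x_{i,j}$, which are the only variables split by $\mu$. It follows that $\diff(\mu')=\diff(\mu)$. The argument applies in particular to every variant of $\mu$ that is an o-model, so $\mu$ is also a-minimal. Hence it is b-minimal.\qed
\end{proof}

Combining these theorems with Proposition~\ref{prop:stab}, we obtain the largest thresholds on PBs of size at most $N$:
\begin{itemize}
\item On clausal PBs, they are $\Theta(N)$ for $\ent_2$, $N^{\Theta(\log N)}$ for $\ent_{a1}$, and $2^{\Theta(N)}$ for $\ent_1$.
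\item On arbitrary PBs, they are $2^{\Theta(N)}$ for each of the six IRs.
\end{itemize}

\section{A Computational Effect of Repetition}

Deciding whether a clause belongs to some MIS is $\Sigma_2^p$-complete~\cite{Liberatore05}. The lean kernel is easier to handle: recognizing clause sets without nontrivial autarkies is coNP-complete~\cite{Kullmann03}, and computing the kernel is equivalent to solving independent satisfiability instances in parallel~\cite{Kullmann15}. We show that repetition moves the occurrence-based framework from the first level of difficulty to the second, and we locate the change exactly. Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many queries to an NP oracle.

\begin{theorem}\label{th:complexity}
Fix $w\geq 3$ and $k\geq 1$, and consider clausal PBs $K$ with $s(K)\leq w$.
\begin{enumerate}
\item Deciding whether a given variable is involved in some MIR of $K^k$ is $\Sigma_2^p$-complete if $k<w$, and coNP-complete if $k\geq w$.
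\item Deciding whether $K^k\ent_2\phi$, for a given formula $\phi$, is $\Pi_2^p$-complete if $k<w$, and $\Theta_2^p$-complete if $k\geq w$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a formula $\chi$, let $D(\chi)$ be its usual Tseitin encoding by clauses of length at most three, with a fresh output variable $p_\chi$. Every assignment of $\var(\chi)$ extends to a unique model of $D(\chi)$, in which $p_\chi$ has the value of $\chi$.

\emph{Case $k\geq w$.} By Theorems~\ref{th:conflicts} and~\ref{th:two}, the questions are whether $p\in L(K)$ and whether $K^\circ\vdash\phi$. We adapt arguments from~\cite{Kullmann15}. The first problem is in coNP, since autarkies can be checked in polynomial time. For the second, binary search finds the largest size of the domain of an autarky. The only domain of this size is $\var(K)\setminus L(K)$. One further NP query asks for an autarky of this size and a countermodel of $\phi$ satisfying all clauses whose variables lie in its domain.

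For hardness, let $K_\chi=D(\chi)\cup\{p_\chi\}$. If $\chi$ is consistent, a model of $K_\chi$ is an autarky, so $L(K_\chi)=\emptyset$. If $\chi$ is inconsistent, then $p_\chi\in L(K_\chi)$: otherwise, overwriting a model of $D(\chi)$ by an autarky assigning $p_\chi$ would give a model of $K_\chi$. This proves coNP-hardness.

Next, consider sequences $\chi_1,\ldots,\chi_{2n}$ whose consistent members form an initial segment. By Wagner's criterion~\cite{Wagner87} and the closure of $\Theta_2^p$ under complement, a problem is $\Theta_2^p$-hard if such sequences can be mapped in polynomial time to instances that are positive exactly when this segment has even length. Using disjoint variables for different formulas and their encodings, put
\[
K=\bigcup_{i=1}^n K_{\chi_{2i}},\qquad \phi=\bigwedge_{i=1}^n(\neg\chi_{2i-1}\vee p_{\chi_{2i}}).
\]
The consistent PB $K^\circ$ contains the unit clause $p_{\chi_{2i}}$ if $\chi_{2i}$ is consistent, and does not mention this variable otherwise. So $K^\circ\vdash\phi$ iff, for every $i$, the consistency of $\chi_{2i-1}$ implies that of $\chi_{2i}$. This holds iff the segment has even length.

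\emph{Case $k<w$.} Checking a-minimality is in coNP. Both upper bounds follow by guessing an o-model, together with a compatible countermodel for the second problem, and using Proposition~\ref{prop:split} for the first.

For hardness, take a quantified formula $\Phi=\exists x_1\cdots\exists x_n\forall Y\,\psi$, with $\psi$ in negation normal form. Introduce variables $z_{i,j}$ and $u_{i,j}$ for $1\leq i\leq n$ and $0\leq j\leq k$. Obtain $\chi$ from $\psi$ by replacing the literals $x_i$ and $\neg x_i$ with $z_{i,1}$ and $z_{i,0}$, respectively, and conjoining all $z_{i,j}$ with $j\geq 2$. For $J=(j_1,\ldots,j_n)\in\{0,\ldots,k\}^n$, let $\zeta_J$ give $0$ to each $z_{i,j_i}$ and $1$ to the other $z_{i,j}$. Then $\Phi$ is true iff some $\zeta_J$ makes $\chi$ true for all values of $Y$.

Let $K$ consist of $D(\chi)$, the unit clause $\neg p_\chi$, and all clauses
\[
u_{i,j},\qquad u_{i,j}\vee z_{i,j},\qquad C_i=\neg u_{i,0}\vee\cdots\vee\neg u_{i,k}.
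\]
As $k<w$, we have $s(K)\leq w$. Because of the clause $\neg p_\chi$, we have $K^k\ent_2\neg p_\chi$ iff no MCR splits $p_\chi$. It therefore suffices to show that some MCR splits $p_\chi$ iff $\Phi$ is true.

Suppose that $\Phi$ is false, and let $\mu$ be a-minimal. For each $i$, there is a $j_i$ such that none of the $k$ copies of $C_i$ has $\neg u_{i,j_i}$ as its only satisfied occurrence. As in Example~\ref{ex:tight}, all occurrences of $u_{i,j_i}$ then have the value $1$. Since $\Phi$ is false, $\zeta_J$ extends to a model $\beta$ of $D(\chi)\cup\{\neg p_\chi\}$ that assigns no $u_{i,j}$. The variant $\mu_{|\beta}$ is an o-model and does not split $p_\chi$. So neither does $\mu$.

Suppose that $\Phi$ is true, with witness $J$. Define an o-model $\mu$ as follows. All occurrences of the $z_{i,j}$ have the value $1$, and the copies of $D(\chi)$ follow one model with these values. The remaining unit clauses are satisfied. In $u_{i,j}\vee z_{i,j}$, the variable $u_{i,j}$ has the value $0$. Finally, for each $j\neq j_i$, one copy of $C_i$ satisfies $\neg u_{i,j}$ and nothing else.

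Let $g\mu$ be an a-minimal variant. The unit clauses force $g_{u_{i,j}}(1)=1$ for all $i,j$. The copies of $C_i$ then force $g_{u_{i,j}}(0)=0$ for $j\neq j_i$, so $z_{i,j}$ keeps the value $1$ for these $j$. On the copies of $D(\chi)$, the variant still follows a single model. As the $z_{i,j}$ occur only positively in $\chi$, this model gives $1$ to $p_\chi$. In the unit clause $\neg p_\chi$, this variable has the value $0$. Hence $g\mu$ splits $p_\chi$.\qed
\end{proof}

\section{Conclusion and Perspectives}

We studied the effect of repeated information on occurrence-based inconsistency handling. After $s(K)$ copies, the variables and formulas involved in conflicts are those of the lean kernel. For clausal bases, we described the limits of $\ent_2$ and $\ent_{a1}$, and showed that the three basic IRs have linear, quasi-polynomial and exponential worst-case thresholds. In particular, entailment from $K^\circ$ gives exactly the $\ent_2$-conclusions of a clausal base that no amount of repetition can remove.

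Several questions remain. We have not determined the worst-case thresholds of $\ent_2^B$, $\ent_1^B$ and $\ent_{b1}$ on clausal bases. Theorem~\ref{th:conflicts} describes the union of the O-MISes, and it would be useful to know how many copies are needed before the family of O-MISes itself stops changing. Finally, the least number of copies that brings a formula into a conflict could serve to rank the formulas lying outside every MIS.

\end{document}
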